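\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}\newcommand{\cB}{\mathcal B}\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}\DeclareMathOperator{\Est}{Est}

\begin{document}
\title{Online Nonnegative Matrix Factorization at Rate $n^{-1/3}$
Without Strong Convexity or Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
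Zhao, Tan and Xu gave an almost sure convergence theorem for online nonnegative
matrix factorization. It has no rate, and it requires a convex divergence, a
strongly convex coding problem, and data and fits confined to a compact subset
of the open orthant. We give a different online algorithm that removes these
requirements for all $\alpha$- and $\beta$-divergences and for the Mahalanobis
and Huber losses. Almost surely, every feasible directional derivative of the
expected loss at the dictionary held after $n$ samples is at least
$-O(n^{-(p-1)/(3p-2)}\log^3n)$. Here $p\ge2$ is the number of finite moments of a
natural size of the data, and the exponent is $1/3$ when this size is bounded.
On the truncated problem of Zhao, Tan and Xu, all limit points are critical.
This includes the nonconvex divergences they left open, given the coding oracle
they proposed. We extend the conclusion to the untruncated problem under explicit
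conditions; for the Kullback--Leibler divergence a second moment suffices. The
main tool is a variance bound that follows from an unsuccessful coordinate search
and takes the place of smoothness.
\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates data vectors $v\in\R_+^F$ by
products $Wh$ of a common dictionary $W\in\R_+^{F\times K}$ and individual codes
$h\in\R_+^K$. The error is measured by a divergence $d(v\|Wh)$ suited to the
noise, such as the Kullback--Leibler (KL) divergence for counts or the
Itakura--Saito (IS) divergence for power spectra. An online algorithm sees each
sample once and does not store it. Its objective $f(W)$ is the expected error of
the best code.

\subsection{Prior Works}
Mairal et al.\ \cite{Mairal} analyzed the squared loss. Zhao, Tan and Xu
\cite[Theorem~1]{ZTX} treated general divergences. Their theorem states that
projected stochastic subgradient descent converges almost surely to the set of
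\emph{critical points}, those at which no feasible directional derivative of $f$
is negative. It has three restrictions.
\begin{itemize}
\item[(R1)] The divergence is convex in its second argument. The other
$\beta$-divergences, including IS, are left open, even if an oracle returns
optimal codes.
\item[(R2)] The coding problem is strongly convex. This fails whenever two
columns of $W$ coincide, so for $K\ge2$ it holds only after a regularizer has
changed the loss.
\item[(R3)] The data lie in a compact subset of the open orthant, and $W$ and $h$
are truncated so that $Wh$ does too. Poisson and Gamma data are excluded.
\end{itemize}
Rates were obtained later for smooth losses, and smoothness is what (R2) and (R3)
provide. Results for online factorization appear in \cite{Lyu,AL}; the bound in
\cite{AL} is $\tilde O(\varepsilon^{-4})$ samples for accuracy $\varepsilon$, and
it allows dependent data. If the sample gradients are Lipschitz in mean square,
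variance reduction gives $O(\varepsilon^{-3})$ \cite{SPIDER,XuXu}.

\subsection{Challenges and Main Contributions}
Without (R1) and (R2), optimal codes jump as $W$ varies. Sample gradients are
then discontinuous, and the usual basis for variance reduction is lost. Moreover,
$f$ has concave kinks, so a limit of nearly critical points need not be critical.
Without (R3), the loss and its derivatives can also blow up at the boundary. Our
contributions are as follows.
\begin{enumerate}
\item We obtain the sample complexity $\tilde O(\varepsilon^{-3})$ without
(R1)--(R3) for data of bounded size, and $\tilde O(\varepsilon^{-3-1/(p-1)})$
under $p$ moments. The guarantee concerns the true directional derivatives at the
output. It yields an almost sure rate for the current dictionary.
\item We prove that limit points are critical in the directional sense of
\cite{ZTX}, even when codes are not unique. The result covers every problem
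covered by \cite[Theorem~1]{ZTX}, the divergences left open there, and
untruncated problems.
\end{enumerate}
The algorithm differs from that of \cite{ZTX}, whose conclusion is false without
(R2) (Proposition~\ref{prop:fail}). It solves $O(FK)$ coding problems per sample
and stores $O(FK\log n)$ numbers after $n$ samples.

\section{Notations and Overview of Divergences}
\subsection{Notations}
We assume $F\ge2$. The norm $\|\cdot\|$ is Euclidean, $e_j$ is a coordinate
vector, $\one$ is the all-ones vector, and $[N]=\{1,\dots,N\}$. Inequalities
between arrays are entrywise. The letter $c$ denotes constants that may change
between occurrences, and $\tilde O$ hides logarithmic factors. We write
\[
f'(W;D)=\lim_{\lambda\downarrow0}\frac{f(W+\lambda D)-f(W)}{\lambda},
\qquad r(W)=\min_i\max_k w_{ik}.
\]
Labels beginning with `S' refer to the supplemental material.

\subsection{Overview of Divergences}
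A \emph{power divergence} has the form
\begin{equation}\label{eq:power}
d(v\|y)=\frac1a\sum_i\int_{v_i}^{y_i}\bigl(t^{b-1}-v_i^a\,t^{b-a-1}\bigr)\,dt,
\end{equation}
with values in $[0,\infty]$. The choice $(a,b)=(1,\beta)$ gives the
$\beta$-divergence, and $(a,b)=(\alpha,1)$ with $\alpha\ne0$ gives the
$\alpha$-divergence. We consider only these two families. KL is $(1,1)$ and IS is
$(1,0)$.

The class $\cD$ of \cite{ZTX} consists of the power divergences, the (positive
definite) Mahalanobis loss, the Huber loss, and the $\ell_1$ and $\ell_2$
distances. As there, $\cD_1$ is $\cD$ without the last two. The \emph{size} of a
sample is $m(v)=\sum_iv_i^b$ for a power divergence and $m(v)=\|v\|^2$ otherwise.
Thus $m(v)=\|v\|_1$ for KL and $m(v)=F$ for IS.

\section{Related Works}
\subsection{Nonsmooth Stochastic Optimization}
Subgradient methods reach stationary points of Clarke type under Sard or
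definability conditions \cite{DDKL,BLP}. Atenas et al.\ \cite{Atenas} treat
locally Lipschitz upper-$C^2$ integrands by growing sample averages, with rates
under a Kurdyka--{\L}ojasiewicz condition. For general Lipschitz losses,
$O(\delta^{-1}\varepsilon^{-3})$ samples give $(\delta,\varepsilon)$-Goldstein
stationarity \cite{CMO}. All these notions allow concave kinks with descent
directions. For deterministic problems, directional criticality was obtained by
Beck and Hallak \cite{BH} through finite spanning sets of directions, and by
Greenstein and Hallak \cite{GH} through random exploration.

\subsection{Origins of the Techniques}
Coordinate polling with sufficient decrease is classical \cite{KLT}. The
reduction of criticality to finitely many directions follows \cite{BH}. The use
of a logarithmic barrier to turn scaled stationarity into unscaled stationarity
is taken from Haeser, Liu and Ye \cite{HLY}. Nested and tree-shaped estimators
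were developed for smooth losses in \cite{ZXG,Arora}. We also use the median of
means \cite{NY}, Nesterov's smoothing \cite{Nes}, and the classical arguments of
Danskin and Gol'shtein for optimal values (see \cite{BS}). The KL case of
\eqref{eq:S} is well known \cite{HG}. The step we believe to be new is
Lemma~\ref{lem:var}, which derives the variance bound for the tree from the
outcome of the polls.

\section{Problem Formulation}
Samples are i.i.d.\ with law $\PP$. We minimize over $W\in\cC$ the function
\[
f(W)=\E\,\ell(v,W),\qquad
\ell(v,W)=\inf_{h\in\cH}\Bigl\{d(v\|Wh)+\frac\varrho2\|h\|^2\Bigr\},
\]
in one of two settings.
\begin{itemize}
\item[(T)] The \emph{truncated problem} of \cite{ZTX}:
$\cC=\{W\in[0,1]^{F\times K}:W\one\ge\epsilon\one\}$ and $\cH=[\epsilon',U]^K$,
where $0<\epsilon<1$, $0<\epsilon'<U$ and $\varrho\ge0$.
\item[(E)] The \emph{exact problem}: $\cC=\{W\ge0:W^T\one=\one\}$, $\cH=\R_+^K$
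and $\varrho=0$. Here we put $\epsilon=0$.
\end{itemize}
The normalization in (E) loses nothing, because rescaling a column does not
change $\ell$. A sample $v=0$ has identically zero loss, and we disregard it in
the proofs. If $h$ attains the infimum, we call $Wh$ an \emph{optimal fit}.

\begin{definition}
Let $\gap(W)=\sup_{W'\in\cC}\{-f'(W;W'-W)\}$, provided $f(W)$ is finite and these
derivatives exist. The point $W$ is \emph{critical} if $\gap(W)=0$.
\end{definition}

\begin{remark}
We assume that coding problems are solved exactly. They are convex except for
$\beta\notin[1,2]$. For those $\beta$ we use the global oracle suggested in
\cite{ZTX}.
\end{remark}

\section{Algorithm}
\subsection{Definitions}
We write $\cC$ as the image of a product $\cZ$ of probability simplices, called
\emph{blocks}, under a map $z\mapsto W(z)$ that is affine in each block. Let $N$
be the total number of coordinates.
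\begin{itemize}
\item In (E), the blocks are the columns, $W(z)=z$, and $N=FK$.
\item In (T), there is a block $(\pi_{ik},1-\pi_{ik})$ for each entry and a block
$(\omega_{i1},\dots,\omega_{iK})$ for each row, so $N=3FK$. We set
$w_{ik}=\epsilon\omega_{ik}+\pi_{ik}(1-\epsilon\omega_{ik})$. This maps into
$\cC$. It is onto, as one sees by taking $\omega_{ik}=w_{ik}/\sum_{k'}w_{ik'}$.
\end{itemize}
For $j\in[N]$, let $N_j$ be the size of the block containing $j$. Let $D_j(z)$ be
the change in $W(z)$ when this block is replaced by its vertex $j$.

For $x\in\R^N$, let $z(x)\in\cZ$ have $z_j$ proportional to $\exp(x_j)$ within
each block. Put $W[x]=W(z(x))$, $W^\circ=W[0]$ and
$\Psi(x)=-\sum_j\log z_j(x)\ge0$. Then $0\le\partial_j^2\Psi\le N/4$. For
$0<\lambda<1$ and $z=z(x)$, direct computation gives
\begin{equation}\label{eq:line}
s=\log\Bigl(1+\frac{\lambda}{(1-\lambda)z_j}\Bigr)
\quad\Longrightarrow\quad
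\begin{cases}
W[x+se_j]=W[x]+\lambda D_j(z),\\
\Psi(x+se_j)=\Psi(x)-s+N_j\log\frac1{1-\lambda}.
\end{cases}
\end{equation}

For $M\ge1$, the \emph{working loss} $\ell_M$ equals $\ell$, with two exceptions.
\begin{itemize}
\item The \emph{capped case} is (E) with $0<b<a$, that is, $0<\beta<1$ or
$\alpha>1$. There $\ell_M=\min\{\ell,Mm(v)\}$.
\item For $\ell_1$ and $\ell_2$, we replace $d$ by
$d_M(v\|y)=\max_{u\in\cB}\{\langle u,y-v\rangle-\|u\|^2/(2M)\}$, where $\cB$ is
the dual unit ball. Its gradient is the maximizer and is $M$-Lipschitz. Also
$0\le d-d_M\le F/(2M)$.
\end{itemize}
In all cases $0\le\ell_M\le\ell$. With $\mu$ as specified below, define
\[
f_M=\E\,\ell_M,\qquad g_v(x)=\ell_M(v,W[x]),\qquad g=\E\,g_v,\qquad G=g+\mu\Psi.
\]
For $e\in\cE=\{\pm e_1,\dots,\pm e_N\}$, write
$Q_s^e\phi(x)=(\phi(x+se)-\phi(x))/s$.

\subsection{Choice of Input Arguments}
Fix $p\in[2,\infty]$ and let $\theta=1/(p-1)\in[0,1]$. An \emph{epoch}
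(Algorithm~\ref{alg:epoch}) takes an integer $L\ge1$ and numbers $\sigma,\Phi>0$,
$M\ge1$ and $\gamma\in(0,1)$. Set
\[
s_l=2^{-l},\quad \zeta=\sigma s_L,\quad \mu=4\zeta,\quad
I=\lfloor\Phi/\zeta\rfloor+1,\quad
\tau_l=\bigl\lceil416N(L+1)^24^Ls_l^{1-\theta}\bigr\rceil .
\]
Let $R$ be the least odd integer with $R\ge8\log(5NI2^L/\gamma)$.

For a function $X(v)$, let $\Est_l[X]$ be the median of $R$ averages of $X$, each
over $\tau_l$ fresh samples. A \emph{jump} from $x$ to $x'$, of length
$s=\|x'-x\|>0$, \emph{passes} if
\begin{equation}\label{eq:jump}
s\,\Est_0\bigl[(g_v(x')-g_v(x))/s\bigr]+\mu\bigl(\Psi(x')-\Psi(x)\bigr)
\le-\zeta(1+s).
\end{equation}

The \emph{online algorithm} runs epochs $t=1,2,\dots$ with
\begin{equation}\label{eq:schedule}
L=M=\Phi=t,\qquad \sigma=t^2,\qquad \gamma=2^{-t}.
\end{equation}
Each epoch receives the previous output as its warm start. We denote by $W_t$ the
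dictionary output by epoch $t$, and by $\widehat W_n$ the latest output after $n$
samples. The schedule uses no information about $\PP$ other than $p$.

\begin{algorithm}[t]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\State $x:=0$. If a nonzero warm start is given and the jump to it passes, move
$x$ there.
\For{$I$ iterations}
\State Call $\textsc{Poll}(0)$.
\If{the call stalls}
\State For each $l\in[L]$, test the $N$ jumps \eqref{eq:line} with
$\lambda=2^{-l}$, on common samples.
\State If some jump passes, make the first such jump. Otherwise leave the loop.
\EndIf
\EndFor
\State Output $x$ and $W[x]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Poll}(l)$, acting on the current point $x$}\label{alg:poll}
\begin{algorithmic}[1]
\State Store $x^{(l)}:=x$. On common samples, compute for all $e\in\cE$
\[
\hat q_l(e):=\hat q_{l-1}(e)+
\Est_l\bigl[Q^e_{s_l}g_v(x^{(l)})-Q^e_{s_{l-1}}g_v(x^{(l-1)})\bigr].
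\]
For $l=0$, omit the two terms with index $l-1$.
\State If $\hat q_l(e)+\mu Q^e_{s_l}\Psi(x)\le-2\sigma s_l$ for some $e$, take
the first such $e$, set $x:=x+s_le$, and return.
\State If $l=L$, \emph{stall}: abandon this call and all pending calls, keeping
$x$.
\State Call $\textsc{Poll}(l+1)$ twice in succession, and return.
\end{algorithmic}
\end{algorithm}

\subsection{Discussions}
A poll descends to a finer scale only after finding no substantial decrease at
its own scale. This failure is what makes the finer estimates cheap. The jumps
serve a separate purpose: they certify inequalities between values of $f$, which
survive passage to a limit. The next result, proved in Section~\ref{sec:fail},
shows that the method of \cite{ZTX} has to be changed in some way.

\begin{proposition}\label{prop:fail}
There is an instance of {\rm(T)} with the squared loss, $\varrho=0$ and two
positive data points on which Algorithm~1 of \cite{ZTX}, run with optimal codes
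and step sizes permitted there, stays at a positive distance from the critical
set.
\end{proposition}

\section{Main Convergence Theorem}
\begin{assumption}\label{as:data}
In {\rm(T)}, $\PP$ has compact support in the open orthant, and $p=\infty$. In
{\rm(E)}, $m(v)\in L^p(\PP)$, $f(W^\circ)<\infty$, and no coordinate of $v$
vanishes almost surely. If $\alpha<0$ or $\beta\le0$, then $v>0$ almost surely.
\end{assumption}

The second assumption is used only for limit points, and it concerns only power
divergences in (E).

\begin{assumption}\label{as:bd}
For a $\beta$-divergence, $\beta\ge0$. In addition:
\begin{enumerate}
\item If $0<\alpha<1$ or $1<\beta<2$, the graph on $[F]$ that joins $i$ and $i'$
when $\PP(v_iv_{i'}>0)>0$ is connected.
\item If $\alpha<0$ or $0\le\beta<1$, then $v>0$ almost surely and
$\E[m(v)\kappa(v)^\nu]<\infty$. Here $\kappa(v)=\prod_i(\|v\|_\infty/v_i)$, and
$\nu=|\alpha|$ or $\nu=2/(1-\beta)$, respectively.
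\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~\ref{as:bd} imposes nothing for KL, for $\alpha>1$ or for $\beta\ge2$.
For the data allowed in \cite{ZTX}, Assumption~\ref{as:data} holds with
$p=\infty$, and Assumption~\ref{as:bd} reduces to $\beta\ge0$. For IS, $m$ is
constant, so $p=\infty$ is allowed even for unbounded data.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:data}, in either {\rm(T)} or {\rm(E)}, the online
algorithm has the following properties almost surely.
\begin{enumerate}
\item[(a)] For every $d\in\cD_1$,
\[
\gap(\widehat W_n)=O\bigl(n^{-1/(3+\theta)}\log^3n\bigr).
\]
In particular, the rate is $O(n^{-1/3}\log^3n)$ when $p=\infty$.
\item[(b)] For every $d\in\cD_1$, under Assumption~\ref{as:bd} where it applies,
every limit point of $(\widehat W_n)$ is critical. Hence $\widehat W_n$ converges
to the critical set.
\item[(c)] For the $\ell_1$ and $\ell_2$ distances, a limit point $W^*$ is
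critical if the optimal code at $W^*$ is unique for almost every $v$, or if $\PP$
has a density.
\end{enumerate}
\end{theorem}

\begin{remark}
Strong convexity implies uniqueness of the code. Parts (b) and (c) therefore give
the conclusion of \cite[Theorem~1]{ZTX} on every problem to which that theorem
applies. We do not use its proof, whose treatment of $\ell_1$ and $\ell_2$ takes
$d(v\|Wh)$ to be jointly convex in $(W,h)$.
\end{remark}

Theorem~\ref{thm:main} rests on a finite-sample statement. Lemma~\ref{lem:reg}
below supplies a regularity constant $\Lambda(v)\le cM(1+m(v))$. Put
$\Phi_0=f(W^\circ)+\mu\Psi(0)$. The inputs of an epoch are \emph{admissible} if
$2^L\ge N$, $\sigma\ge\|\Lambda\|_{L^p}$, $\Phi\ge\Phi_0$ and, in the capped
case,
\begin{equation}\label{eq:adm}
1+b(a-b)M>FK\Theta,\qquad
\Theta=\frac{\E m(v)+b(a-b)\Phi_0}{\min_i\E v_i^b}.
\end{equation}

\begin{theorem}\label{thm:epoch}
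An epoch uses $O(IRNL^32^{(2+\theta)L})$ samples, solves at most $4N+2$ coding
problems per sample, and stores $O(N(L+R))$ numbers. Let
Assumption~\ref{as:data} hold, let $d\in\cD_1$, and let the inputs be admissible.
For any warm start, with probability at least $1-\gamma$ the output $W=W(z)$
satisfies
\begin{gather}
f(W)\le\Phi_0,\qquad \gap(W)\le\frac{\mu N}{1-\epsilon},\label{eq:cert1}\\
f\bigl(W+2^{-l}D_j(z)\bigr)\ge f(W)-\mu N\qquad(j\in[N],\ l\in[L]).
\label{eq:cert2}
\end{gather}
For $\ell_1$ and $\ell_2$, the same holds with $f_M$ in place of $f$.
\end{theorem}

\begin{remark}
In (E), take the least $L$ with $\mu N\le\varepsilon$. For small $\varepsilon$,
this gives $\gap(W)\le\varepsilon$ from
\[
\tilde O\bigl(\Phi\,\sigma^{2+\theta}(FK)^{4+\theta}\varepsilon^{-3-\theta}\bigr)
\]
samples. For KL with $\|v\|_1\le1$ and $\varepsilon\le1$, one may take $\sigma=3$
and $\Phi=2\log F$. The bound is then $\tilde O((FK)^4\varepsilon^{-3})$,
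uniformly in $\PP$, however small the entries of the data or the dictionary.
\end{remark}

\section{Convergence Analysis}
We first show that the losses are well behaved in the coordinates $x$. We then
analyze one epoch and deduce the theorems. The boundary analysis and the
distances $\ell_1,\ell_2$ are treated in the supplemental material.
Assumption~\ref{as:data} is in force throughout.

\subsection{Preliminary Lemmas}
\begin{lemma}[Optimal scaling]\label{lem:scale}
Consider {\rm(E)} with a power divergence and $W>0$. Optimal codes exist and are
bounded near $W$, and $\ell(v,\cdot)$ is continuous at $W$. Every optimal fit $y$
is positive and satisfies
\begin{equation}\label{eq:S}
S:=\sum_iy_i^b=\sum_iv_i^ay_i^{b-a}=m(v)+b(a-b)\,\ell(v,W).
\end{equation}
Hence $S\le m(v)$ outside the capped case. In the capped case, let row $i$ attain
$r=r(W)$ and put $\chi=b(a-b)/a$. Then
\begin{equation}\label{eq:Sbounds}
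v_i^b\,r^{-\chi}\le S\le FK\,m(v)\,r^{-\chi}.
\end{equation}
\end{lemma}
\begin{proof}
For $y>0$, differentiation of \eqref{eq:power} shows that $t\mapsto d(v\|ty)$ has
a unique minimizer, given by $t^a=\sum_iv_i^ay_i^{b-a}/\sum_iy_i^b$. It is
continuous in $y$. Minimizing over the compact set of directions of $h$ gives the
first assertions and the equality of the two sums in \eqref{eq:S}. If
$b\notin\{0,a\}$, integration gives, at any optimally scaled $y$,
\[
d(v\|y)=\frac1a\Bigl(\frac{S-m}{b}-\frac{S-m}{b-a}\Bigr)=\frac{S-m}{b(a-b)}.
\]
If $b\in\{0,a\}$, one of the two sums is $m$. This proves \eqref{eq:S}.

In the capped case $b\le1$, so $y_i\le r\|h\|_1=r\|y\|_1\le rS^{1/b}$. Thus
$S\ge v_i^a(rS^{1/b})^{b-a}$, which is the lower bound. By the last display, $S$
is at most its value at the best multiple of $\bar y=W\one\in[r,K]^F$. That value
is
\[
\Bigl(\sum_i\bar y_i^b\Bigr)^{1-b/a}\Bigl(\sum_iv_i^a\bar y_i^{b-a}\Bigr)^{b/a}
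\le FK\,r^{-\chi}m(v).\qedhere
\]
\end{proof}

For the other losses in (E), including $d_M$, comparison with $h=0$ shows that
optimal codes satisfy
\begin{equation}\label{eq:codes}
\|h\|_1=\|Wh\|_1\le c(1+\|v\|),
\end{equation}
uniformly in $W\in\cC$ and $M\ge1$. In (T), $\cH$ is compact. So $g_v$ is
continuous in all cases.

\begin{lemma}[Regularity in logarithmic coordinates]\label{lem:reg}
There is $\Lambda(v)\le cM(1+m(v))$, with $c$ independent of $v$ and $M$, such
that $g_v$ is $\Lambda(v)$-Lipschitz and $g_v-\Lambda(v)\|\cdot\|^2/2$ is concave
on $\R^N$. In {\rm(E)}, one may take $\Lambda=3\|v\|_1$ for KL and $\Lambda=5F$
for IS.
\end{lemma}
\begin{proof}
It suffices to find, for every $x$ and every unit vector $\xi$, a number $A$ with
$|A|\le\Lambda$ and
\begin{equation}\label{eq:touch}
g_v(x+s\xi)\le g_v(x)+As+\Lambda s^2/2+o(s^2)\qquad(s\to0).
\end{equation}
Indeed, on each line the continuous function $g_v-\Lambda\|\cdot\|^2/2$ then has
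a nonpositive upper second symmetric derivative everywhere, so it is concave. In
particular $g_v$ is locally Lipschitz on the line, and by \eqref{eq:touch} its
derivative is at most $\Lambda$ in absolute value wherever it exists.

Let $h$ be an optimal code at $W=W[x]$. In (E), the vector with entries
$y_i(s)=\sum_kw_{ik}\exp(s\xi_{ik})h_k$ is a feasible fit for $W[x+s\xi]$, and
$|y_i'|,|y_i''|\le y_i$. For a power divergence, \eqref{eq:power} and
\eqref{eq:S} give, at $s=0$,
\[
\sum_iy_i|\partial_id|\le\frac{2S}{|a|},\qquad
\sum_iy_i^2|\partial_i^2d|\le\frac{(|b-1|+|b-a-1|)S}{|a|}.
\]
The sum of these two bounds dominates the first two derivatives of $d(v\|y(s))$
at $0$. Outside the capped case $S\le m$, which proves \eqref{eq:touch} and the
stated constants. In the capped case, either $\ell\le Mm$ and
$S\le(1+b(a-b)M)m$, or $g_v(x)=Mm$ and \eqref{eq:touch} holds with $A=0$.

For the other losses in (E), use the same curve. By \eqref{eq:codes}, the fit and
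the gradient of the loss at the fit have norm at most $c(1+\|v\|)$. The gradient
is $cM$-Lipschitz, so \eqref{eq:touch} holds with $\Lambda=cM(1+\|v\|^2)$.

In (T), use $y(s)=W[x+s\xi]h$. This curve has uniformly bounded first and second
derivatives and lies in $[\epsilon\epsilon',KU]^F$. On that box the gradient of
the loss is bounded and $cM$-Lipschitz, uniformly over the support of $\PP$.
\end{proof}

\begin{definition}\label{def:regular}
Let $d\in\cD_1$ or $d=d_M$. A point $W\in\cC$ with $f(W)<\infty$ is
\emph{regular} if it has a neighborhood in $\cC$ such that, for almost every $v$:
(i) $\ell(v,\cdot)$ is Lipschitz there, with a $\PP$-integrable constant;
(ii) optimal codes exist and are bounded there; and
(iii) $d(v\|\cdot)$ is $C^1$, relative to $\R_+^F$, near each optimal fit for
$W$.
\end{definition}

All points are regular in (T), by compactness. All positive matrices are regular
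in (E), by Lemmas~\ref{lem:scale} and~\ref{lem:reg} and \eqref{eq:codes}. In the
capped case, apply Lemma~\ref{lem:reg} with $M$ so large that the cap is inactive
near $W$; such an $M$ exists by \eqref{eq:Sbounds}.

\begin{lemma}[Finitely many directions suffice]\label{lem:dir}
At a regular point $W=W(z)$, every feasible direction $D$ satisfies
\begin{equation}\label{eq:danskin}
f'(W;D)=\E\,\ell'(v,W;D),\qquad
\ell'(v,W;D)=\min_{h\ \mathrm{optimal}}\langle\nabla d(v\|Wh),Dh\rangle .
\end{equation}
If $\delta\ge0$ and $f'(W;D_j(z))\ge-\delta N_j$ for all $j$, then
$\gap(W)\le\delta N/(1-\epsilon)$.
\end{lemma}
\begin{proof}
Keeping an optimal code fixed bounds the upper limit of the difference quotients
of $\ell$ by the stated minimum. Conversely, let $h_\lambda$ be optimal at
$W+\lambda D$. Every sequence $\lambda\downarrow0$ has a subsequence along which
$h_\lambda$ tends to a code $h$ that is optimal at $W$. Along it,
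\[
\ell(v,W+\lambda D)-\ell(v,W)
\ge d(v\|(W+\lambda D)h_\lambda)-d(v\|Wh_\lambda)
=\lambda\langle\nabla d(v\|Wh),Dh\rangle+o(\lambda).
\]
Dominated convergence now gives \eqref{eq:danskin}. In particular, $f'(W;\cdot)$
is positively homogeneous and superadditive.

Let $W'=W(z')$. Replacing one block of $z$ by that of $z'$ changes $W$ by
$\sum_jz_j'D_j(z)$, where $j$ runs over the block. In (E), these changes add up
to $W'-W$. In (T), we have entrywise
\[
w'-w=\bigl[\epsilon(1-\pi)(\omega'-\omega)\bigr]
+\frac{1-\epsilon\omega'}{1-\epsilon\omega}
\bigl[(1-\epsilon\omega)(\pi'-\pi)\bigr],
\]
and the brackets are the single-block changes. In both settings,
$W'-W=\sum_jc_jD_j(z)$ with $0\le c_j\le z_j'/(1-\epsilon)$. Since
$\sum_jz_j'N_j=N$, superadditivity finishes the proof.
\end{proof}

\subsection{Key Lemmas}
In this subsection the inputs are admissible. In particular, $\E\Lambda\le\sigma$
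and $\mu\,\partial_j^2\Psi\le\mu N/4\le\sigma$.

\begin{lemma}[An unsuccessful poll bounds the variance]\label{lem:var}
Suppose that $Q_s^eG(x)\ge-3\sigma s$ for all $e\in\cE$. Let $\|x'-x\|_1\le s/2$
and $e\in\cE$. Then $X(v)=Q^e_{s/2}g_v(x')-Q^e_sg_v(x)$ satisfies
\[
\E X^2\le52N\sigma^2s^{1-\theta}.
\]
\end{lemma}
\begin{proof}
Fix $v$. By Lemma~\ref{lem:reg}, there is a vector $u$ such that
\[
\phi(\xi)=g_v(x)+\langle u,\xi\rangle+\Lambda\|\xi\|^2/2-g_v(x+\xi)
\]
is convex and nonnegative. The set $\{\|\xi\|_1\le s\}$ is the convex hull of
$s\cE$. On this set, therefore,
\[
0\le\phi\le\Omega(v):=\sum_{e'\in\cE}\phi(se')
=N\Lambda s^2-s\sum_{e'\in\cE}Q_s^{e'}g_v(x).
\]
The hypothesis gives $\sum_{e'}Q_s^{e'}G(x)\ge-6N\sigma s$. Pairing opposite
directions gives $\mu\sum_{e'}Q_s^{e'}\Psi(x)\le N\sigma s$. Hence
$\E\Omega\le8N\sigma s^2$.

On the same set, the remainder $\rho(\xi)=g_v(x+\xi)-g_v(x)-\langle u,\xi\rangle$
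takes values in $[-\Omega,\Lambda s^2/2]$. The linear terms cancel in $X$. With
$\xi=x'-x$, we obtain
\[
X=\frac2s\bigl(\rho(\xi+se/2)-\rho(\xi)\bigr)-\frac1s\bigl(\rho(se)-\rho(0)\bigr).
\]
Thus $|X|\le3(\Omega+\Lambda s^2/2)/s$ and $\E|X|\le26N\sigma s$. Also
$|X|\le2\Lambda$, by the Lipschitz bound. H\"older's inequality yields
\[
\E X^2\le(\E|X|)^{1-\theta}\|X\|_{L^p}^{1+\theta}
\le(26N\sigma s)^{1-\theta}(2\sigma)^{1+\theta}\le52N\sigma^2s^{1-\theta}.\qedhere
\]
\end{proof}

Call an estimate $\Est_l[X]$ \emph{accurate} if it is within $\zeta/(L+1)$ of
$\E X$.

\begin{lemma}[Accuracy]\label{lem:acc}
With probability at least $1-\gamma$, all estimates in an epoch are accurate.
\end{lemma}
\begin{proof}
Suppose that $\E X^2\le104N\sigma^2s_l^{1-\theta}$. By Chebyshev's inequality and
the choice of $\tau_l$, each average misses $\E X$ by more than $\zeta/(L+1)$
with probability at most $1/4$. By Hoeffding's inequality, the median is
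inaccurate with probability at most $\exp(-R/8)$.

We claim that this moment bound holds whenever all estimates from earlier samples
were accurate. For $l=0$, which includes the jumps, it follows from
$|X|\le\Lambda$. Now let $l\ge1$. By downward induction on $l$, a call
$\textsc{Poll}(l)$ that returns moves $x$ along a path of $\ell_1$-length exactly
$s_l$. So each of the two calls made by a parent starts at a point $x^{(l)}$ with
$\|x^{(l)}-x^{(l-1)}\|_1\le s_{l-1}/2$. The means of the estimates made by the
ancestors telescope, which gives
\[
|\hat q_{l-1}(e)-Q^e_{s_{l-1}}g(x^{(l-1)})|\le\zeta .
\]
The parent found no move in its line~2. Hence
$Q^e_{s_{l-1}}G(x^{(l-1)})\ge-2\sigma s_{l-1}-\zeta\ge-3\sigma s_{l-1}$ for all
$e$. Lemma~\ref{lem:var} with $s=2s_l$ proves the claim.

An epoch computes at most $1+I(2N(2^{L+1}-1)+NL)\le5NI2^L$ estimates. Each uses
samples independent of the past. A union bound over the first inaccurate estimate
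completes the proof.
\end{proof}

\begin{lemma}[Termination]\label{lem:term}
If all estimates are accurate, the output $W=W(z)$ satisfies $f_M(W)\le\Phi_0$
and, for all $j\in[N]$ and $l\in[L]$,
\[
f_M'(W;D_j(z))\ge-\mu N_j,\qquad f_M(W+2^{-l}D_j(z))\ge f_M(W)-\mu N.
\]
\end{lemma}
\begin{proof}
Every $\hat q_l(e)$ has error at most $\zeta$. A polling move of length $s_l$
therefore lowers $G$ by at least $(2\sigma s_l-\zeta)s_l\ge\zeta s_l$. So a call
$\textsc{Poll}(0)$ that returns lowers $G$ by at least $\zeta$. By
\eqref{eq:jump}, so does a jump that passes. Thus $G$ never increases, and
$f_M(W)\le G(0)\le\Phi_0$. Since $G\ge0$ and $I\zeta>\Phi_0$, some iteration must
leave the loop. At the output $x$, then, the poll has stalled and all jumps have
failed.

The stall gives $Q^{e_j}_{s_L}G(x)\ge-3\zeta$. The function
$s\mapsto G(x+se_j)-\sigma s^2$ is concave, so
\[
G'(x;e_j)\ge Q^{e_j}_{s_L}G(x)-\sigma s_L\ge-\mu .
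\]
As $\partial_j\Psi=N_jz_j-1$, it follows that $g'(x;e_j)\ge-\mu N_jz_j$. In
\eqref{eq:line}, $\lambda/s\to z_j$ as $s\to0$. Dividing by $z_j$ gives the first
inequality.

A failed jump of length $s$ gives $G(x+se_j)-G(x)\ge-\zeta-2\zeta s$. By
\eqref{eq:line} with $\lambda\le1/2$,
\[
g(x+se_j)-g(x)\ge-\zeta-2\zeta s+\mu s-\mu N_j\log2\ge-\mu N.\qedhere
\]
\end{proof}

\subsection{Proofs of the Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
One iteration makes at most $2^l$ calls at level $l$. It uses at most
$R(\sum_{l\le L}2^l\tau_l+L\tau_0)=O(RNL^32^{(2+\theta)L})$ samples. Each sample
is evaluated at no more than $4N+2$ points. The memory holds $x^{(l)}$ and
$\hat q_l$ for each level, and $O(NR)$ averages.

Now assume the event of Lemma~\ref{lem:acc}, so that Lemma~\ref{lem:term}
applies. In the capped case, put $M'=1+b(a-b)M$. By Lemma~\ref{lem:scale}, at the
output $W$,
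\[
m+b(a-b)\ell_M=\min\{S,M'm\}\ge v_i^b\min\{r^{-\chi},M'\}.
\]
Taking expectations gives $\min\{r^{-\chi},M'\}\le\Theta$. By \eqref{eq:adm},
$r^{-\chi}\le\Theta$, and so $S\le FK\Theta m\le M'm$ for every $v$. Thus
$f(W)=f_M(W)$. Since $f\ge f_M$ everywhere, the conclusions of
Lemma~\ref{lem:term} hold for $f$. In the other cases with $d\in\cD_1$, we have
$f=f_M$.

The output is regular, so Lemma~\ref{lem:dir} with $\delta=\mu$ bounds the gap.
For $\ell_1$ and $\ell_2$, apply that lemma to $d_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inputs \eqref{eq:schedule} are admissible for all large $t$, because
$\|\Lambda\|_{L^p}=O(t)$ and $\Phi_0$ stays bounded. By the Borel--Cantelli
lemma, almost surely the conclusions of Theorem~\ref{thm:epoch} hold for all
large $t$, with $\mu=4t^22^{-t}$. Fix such an outcome.

(a) We have $I=O(2^t/t)$ and $R=O(t)$. Epoch $t$ therefore uses at least $4^t$
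and at most $O(t^32^{(3+\theta)t})$ samples. If $\widehat W_n=W_t$, with $t$ the
last completed epoch, then $4^t\le n\le ct^32^{(3+\theta)t}$. Consequently
\[
\gap(\widehat W_n)=O(t^22^{-t})=O(t^3n^{-1/(3+\theta)}),\qquad t\le\log n .
\]

(b) In (E) with a power divergence and $b-a<1$, let
$\cC^+=\{W\in\cC:r(W)>0\}$. In all other cases let $\cC^+=\cC$. By
Lemma~\ref{lem:bdreg}, all points of $\cC^+$ are regular, so $f$ is continuous at
them. By Lemma~\ref{lem:rows}, every limit point $W^*$ lies in $\cC^+$.

Write $W_t=W(z_t)$, and pass to a subsequence with $z_t\to z^*$ and
$W^*=W(z^*)$. The point $W^*+2^{-l}D_j(z^*)$ is entrywise at least $W^*/2$, so it
also lies in $\cC^+$. Letting $t\to\infty$ in \eqref{eq:cert2} gives
\begin{equation}\label{eq:limit}
f\bigl(W^*+2^{-l}D_j(z^*)\bigr)\ge f(W^*)\qquad(j\in[N],\ l\ge1).
\end{equation}
Hence $f'(W^*;D_j(z^*))\ge0$ for all $j$. Lemma~\ref{lem:dir} with $\delta=0$
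shows that $W^*$ is critical. Convergence to the critical set follows from the
compactness of $\cC$.

Part (c) is proved in Section~\ref{sec:norms}.
\end{proof}

\subsection{Discussions}
Three questions remain open. For $\beta<0$ in (E), we obtain the rate but not the
criticality of limit points, since the divergence is not coercive. For $\ell_1$
and $\ell_2$, we obtain no rate for $f$ itself, and part (c) needs one of its two
hypotheses. Finally, we prove no lower bound. The exponent $1/3$ equals the one
that variance reduction attains for smooth losses, but those bounds are
dimension-free and ours is not. This work is theoretical, and we make no claim
about practical running times.

\section*{Supplemental Material}
\setcounter{section}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\renewcommand{\thesectiondis}{S-\arabic{section}.}
\renewcommand{\thelemma}{S-\arabic{lemma}}

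\section{Behavior at the Boundary}
In this section $d\in\cD_1$, and Assumptions~\ref{as:data} and~\ref{as:bd} hold.
Both lemmas are immediate in (T), so we consider (E).

The function $d(v\|\cdot):\R_+^F\to[0,\infty]$ is continuous and coercive; this
is where $\beta\ge0$ is used. Since $\|h\|_1=\|Wh\|_1$, codes of bounded loss are
bounded uniformly in $W$. Thus $\ell(v,\cdot)$ is lower semicontinuous, and it is
attained when finite. It is also upper semicontinuous, being an infimum of
continuous functions. So $\ell(v,\cdot):\cC\to[0,\infty]$ is continuous.

\begin{lemma}\label{lem:bdreg}
Every point of $\cC^+$ is regular.
\end{lemma}
\begin{proof}
We first check (iii) of Definition~\ref{def:regular}. If $d$ is not a power
divergence, or if $b-a\ge1$, then $d(v\|\cdot)$ is $C^1$ on the whole orthant.
Otherwise $r(W)>0$, so $\ell(v,W)<\infty$. We claim that an optimal fit has
$y_i>0$ whenever $v_i>0$. For $b\le a$, the loss would otherwise be infinite. For
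$0<b-a<1$, replacing $h$ by $h+t\one$ would gain a term of order $t^{b-a}$ and
lose only $O(t)$. Coordinates with $v_i=0$ occur only when $a>0$ and $b\ge1$, and
they contribute the $C^1$ term $y_i^b/(ab)$. This proves (iii).

Take a small ball in $\cC$ around the given point. If $b-a<1$, choose it so that
$r$ is bounded away from zero on it. Let $W>0$ lie in the ball, let $y$ be an
optimal fit, and let $u=\nabla d(v\|y)$. We bound $\|u\|_\infty\|y\|_1$ by an
integrable function of $v$. Constants may depend on the ball. For power
divergences, Lemma~\ref{lem:scale} gives $S\le cm$.

\emph{Mahalanobis, Huber, or $\beta\ge2$.} By \eqref{eq:codes} or $S\le m$, we
have $\|u\|_\infty\|y\|_1\le c(1+m)$.

\emph{$\alpha<0$.} Here $\|y\|_1=S\le m$ and
$|u_i|\le c(1+(y_i/v_i)^{|\alpha|})\le c\kappa^{|\alpha|}$. The product is at
most $cm\kappa^\nu$.

\emph{$\alpha>0$ or $1<\beta<2$.} Every entry of $u$ is at most
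$B=S^{1-1/b}/a$. Optimality of the code gives $W^Tu\ge0$. For each $i$, choose
$k$ with $w_{ik}\ge r(W)$. Then $0\le w_{ik}u_i+B$, so $\|u\|_\infty\le B/r(W)$.
As $\|y\|_1\le FS^{1/b}$, the product is at most $cm$.

\emph{$0\le\beta<1$.} By \eqref{eq:S}, $|u_i|\le S/y_i$ and
$v_iy_i^{\beta-1}\le S\le c\|v\|_\infty^\beta$. Hence
\[
\|u\|_\infty\le cm\,\kappa^{1/(1-\beta)}/\|v\|_\infty .
\]
If $\beta>0$, then $\|y\|_1\le S^{1/\beta}\le c\|v\|_\infty$. If $\beta=0$, an
optimally scaled fit has loss $\sum_i\log(y_i/v_i)$. The best multiple of $W\one$
has entries at most $K\|v\|_\infty/r(W)$, so $\prod_i(y_i/v_i)\le c\kappa$. Each
factor is at least $1/F$, because $\sum_iv_i/y_i=F$. Thus
$\|y\|_1\le c\kappa\|v\|_\infty$. In both cases the product is at most
$cm\kappa^\nu$.

By \eqref{eq:danskin}, $\ell(v,\cdot)$ is Lipschitz on the positive matrices of
the ball, with an integrable constant. These matrices are dense in the ball, so
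continuity extends the bound to all of it. This proves (i). Property (ii) follows
by coercivity, and $f$ is finite on the ball because it is finite at positive
matrices.
\end{proof}

\begin{lemma}\label{lem:rows}
If positive matrices $W_t$ converge to $W^*$, and $f(W_t)$ and $\gap(W_t)$ are
bounded, then $W^*\in\cC^+$.
\end{lemma}
\begin{proof}
Suppose that $b-a<1$ and that $W^*$ has a zero row $i$. If $b\le a$, then
$\ell(v,W^*)=\infty$ whenever $v_i>0$. Fatou's lemma gives $f(W_t)\to\infty$, a
contradiction.

Now let $0<b-a<1$, so that $a>0$, $b\ge1$ and $S\le m$. By connectivity, we may
choose the zero row $i$ and a nonzero row $i'$ with $\PP(v_iv_{i'}>0)>0$. Let
$r_t\to0$ be the largest entry in row $i$ of $W_t$. Let every column of $W'$ be
$e_i$. For an optimal fit $y$ at $W_t$ and $u=\nabla d(v\|y)$, we have
$\langle u,y\rangle=0$ by \eqref{eq:S}, and $y_i\le r_t\|y\|_1$. Therefore
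\[
a\,\ell'(v,W_t;W'-W_t)\le a\,u_i\|y\|_1
\le Fm(v)-v_i^a\,r_t^{\,b-a-1}\|y\|_1^{b-a}.
\]
If $v_{i'}>0$, small multiples of $W^*\one$ show that $\ell(v,W^*)<d(v\|0)$. By
continuity, $\|y\|_1$ then stays away from zero as $t\to\infty$. The right side
thus tends to $-\infty$ on $\{v_iv_{i'}>0\}$, and it is always at most $Fm(v)$.
By Fatou's lemma, $f'(W_t;W'-W_t)\to-\infty$. This contradicts the bound on the
gap.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} for the $\ell_1$ and $\ell_2$ Distances}
\label{sec:norms}
Optimal codes are bounded by $c(1+\|v\|)$. Hence $\ell(v,\cdot)$ and
$\ell_M(v,\cdot)$ are $c(1+\|v\|)$-Lipschitz on $\cC$, uniformly in $M$. Also
$f_M\to f$ uniformly. Take a subsequence with $z_t\to z^*$ and $W^*=W(z^*)$. Then
\eqref{eq:limit} follows from Theorem~\ref{thm:epoch} as before.

By the minimax theorem, $\ell(v,W)$ is the saddle value of
\[
\mathcal L_W(h,u)=\langle u,Wh-v\rangle+\varrho\|h\|^2/2
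\quad\text{on }\cH\times\cB .
\]
At $W^*$ the saddle points form a product $\cH^*\times\cB^*$ of nonempty compact
convex sets. Let $D$ be feasible, and let $(h_\lambda,u_\lambda)$ be a saddle
point at $W^*+\lambda D$. For $(h,u)\in\cH^*\times\cB^*$, the saddle inequalities
give
\[
\langle u,Dh_\lambda\rangle
\le\frac{\ell(v,W^*+\lambda D)-\ell(v,W^*)}{\lambda}
\le\langle u_\lambda,Dh\rangle .
\]
Cluster points of $(h_\lambda,u_\lambda)$ as $\lambda\downarrow0$ lie in
$\cH^*\times\cB^*$. The minimax theorem on this product, followed by dominated
convergence, yields
\begin{equation}\label{eq:saddle}
\ell'(v,W^*;D)=\max_{u\in\cB^*}\min_{h\in\cH^*}\langle u,Dh\rangle,\qquad
f'(W^*;D)=\E\,\ell'(v,W^*;D).
\end{equation}

\emph{Suppose that $\PP$ has a density.} For $u\in\cB^*$, the vector $-u$ is a
subgradient of the finite convex function $v\mapsto\ell(v,W^*)$ on $\R^F$. This
function is differentiable almost everywhere, so $\cB^*$ is almost surely a
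singleton. By \eqref{eq:saddle}, $f'(W^*;\cdot)$ is superadditive. Now
\eqref{eq:limit} and the decomposition of $W'-W^*$ in the proof of
Lemma~\ref{lem:dir} show that $W^*$ is critical.

\emph{Suppose that $\cH^*$ is almost surely a singleton.} Fix $W'\in\cC$ and $v$,
and let $M=t$. By \eqref{eq:danskin} for $d_M$,
\[
\ell_M'(v,W_t;W'-W_t)=\langle u_t,(W'-W_t)h_t\rangle,
\]
where $h_t$ is an optimal code for $d_M$ and $u_t=\nabla d_M(v\|W_th_t)$. This
pair is a saddle point of $\mathcal L_{W_t}(h,u)-\|u\|^2/(2t)$, so its cluster
points lie in $\cH^*\times\cB^*$. By \eqref{eq:saddle}, the upper limit of the
displayed quantity is at most $\ell'(v,W^*;W'-W^*)$. Fatou's lemma and
\eqref{eq:cert1} give
\[
f'(W^*;W'-W^*)\ge\limsup_t f_M'(W_t;W'-W_t)\ge0 .
\]
Thus $W^*$ is critical. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{sec:fail}
Take $F=K=2$, $\epsilon=\epsilon'=1/U=10^{-8}$, and $\PP$ uniform on
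$\{(2,1),(1,2)\}$. Start from $[w,w]$ with $w=(1/2,1/2)$. Use positive steps with
$\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le1/50$. At $[w,w]$, choose the optimal
code with $h_1=h_2=\langle v,w\rangle/(2\|w\|^2)$. The gradient step sends both
columns to
\[
w^+=w+\eta h_1(v-2h_1w)=(1-2\eta h_1^2)w+\eta h_1v .
\]
The increment is orthogonal to $w$. If $\|w\|^2\ge1/2$, then $h_1^2\le5/2$, so
$2\eta h_1^2\le1$ and $\|w\|^2\le\|w^+\|^2\le\|w\|^2+12.5\eta^2$. By induction,
$w$ stays in the cone spanned by the data, with $1/2\le\|w\|^2\le3/4$. No
constraint becomes active. The iterates thus remain in a compact set $\mathcal K$
of matrices $[w,w]$ in the interior of $\cC$.

Let $W=[w_1,w_2]$ be sufficiently close to $\mathcal K$. Its fits form a thin
wedge with apex $\epsilon'(w_1+w_2)$, the bound $U$ being inactive. At least one
data point lies outside the wedge. Let $\xi$ be a unit normal to $w_1+w_2$ with
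$\langle\xi,w_2\rangle\ge0$, and let $D=[-\xi,\xi]$. By \eqref{eq:danskin},
\[
\ell'(v,W;D)=\min_{h\ \mathrm{optimal}}(h_2-h_1)\langle Wh-v,\xi\rangle .
\]
This is zero if $v$ lies in the wedge. If $v$ lies outside it on the side of
$\xi$, some optimal code has $h_2>h_1=\epsilon'$ and $\langle Wh-v,\xi\rangle<0$,
so the derivative is negative. The other side is symmetric. Hence $f'(W;D)<0$,
and a neighborhood of $\mathcal K$ contains no critical point. \qed

\end{document}
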